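# A short proof of the necessary optimality conditions for unstructured differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the necessary conditions of Kunkel and Mehrmann for optimal control problems with differential-algebraic constraints, unrestricted controls and free final state. It covers linear-quadratic problems that are strangeness free as behavior systems, and nonlinear problems of arbitrary strangeness index. As in the original theorems, redundant equations are excluded, and optimality in the nonlinear case refers to the reduced problem. Both results follow from one lemma, which constructs the Lagrange multiplier from an explicit linear ordinary differential equation. The proof needs no regularizing feedback and no multiplier rule in Banach spaces. In the linear case it needs no transformation of the system at all.

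**Keywords** Differential-algebraic equation · Optimal control · Necessary optimality condition · Adjoint equation · Behavior approach · Strangeness index

## 1 Introduction

We consider the problem

$$\mathcal J(x,u)=\mathcal M(x(\bar t))+\int_{\underline t}^{\bar t}\mathcal K(t,x(t),u(t))\,dt=\min! \tag{1}$$

on an interval $\mathbb I=[\underline t,\bar t]$, $\underline t<\bar t$, where the state $x(t)\in\mathbb R^n$ and the control $u(t)\in\mathbb R^l$ are coupled by $m$ differential-algebraic equations (DAEs)

$$F(t,x,u,\dot x)=0,\qquad x(\underline t)=\underline x. \tag{2}$$

In the *behavior representation*, with $z=(x,u)\in\mathbb R^N$ and $N=n+l$, the DAE reads

$$F(t,z,\dot z)=0. \tag{3}$$

Necessary conditions were first obtained for systems of special structure or small index, see [1, 9, 14, 16]. Unstructured systems were treated by Kunkel and Mehrmann [8]. Their main result is an optimality boundary value problem, which they derive for linear-quadratic problems [8, Theorem 14] and then carry over to nonlinear problems of arbitrary index [8, Theorem 18]; see also the survey [12]. A projector based treatment under a corresponding rank condition is given in [10, Chap. 11]. Multiplier rules for implicit systems based on nonsmooth analysis can be found in [4, 11].

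The main difficulty is that the DAE need not determine $x$ from $u$, so that the adjoint equation alone need not determine the multiplier. In [8], the system is therefore regularized by a feedback and brought to a condensed form. The state equation and the adjoint equation are shown to transform covariantly, and a solution operator is estimated so that Ljusternik's theorem applies. A final variation then gives the optimality condition for the control.

We instead keep the adjoint equation and the optimality condition together as one overdetermined system. Let $\Pi$ be the orthogonal projector onto the corange of the leading coefficient. The substitution

$$\lambda=p+\Pi\dot p$$

turns this system into an overdetermined *ordinary* differential equation for $p$. Its leading coefficient is injective exactly when the DAE is strangeness free. We solve it in the least squares sense, and a variation built from the residual shows that the residual vanishes.

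Several ingredients are known. Least squares multipliers whose residual serves as a variation come from gradient projection methods [13, 15], and testing against the residual is the classical argument of du Bois-Reymond. Constructing the multiplier first and verifying stationarity afterwards is also the last step in [8]. The substitution above is dual to combining a constraint with its derivative, as in Baumgarte's stabilization [2]. Matrices like $G$ in (5) below are standard in projector based DAE theory [10]. Our contribution is the proof obtained by combining them. The saving is largest for the unstructured linear theorem, on which [8] bases the nonlinear one. For semi-explicit systems our argument is close to the usual adjoint argument for ordinary differential equations.

Section 2 contains the notation and the hypothesis on the DAE. In Sect. 3 we prove the multiplier lemma and deduce both theorems, and Sect. 4 gives conclusions. Restricted controls, for which [8] applies Pontryagin's principle to the reduced problem, and numerical methods are not considered.

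## 2 Preliminaries

### 2.1 Notation

Subscripts denote partial derivatives, and the argument $t$ is usually omitted. We write $A^+$ for the pointwise Moore–Penrose pseudoinverse of a matrix function $A$. Thus $AA^+$ and $A^+A$ are the orthogonal projectors onto $\operatorname{range}A$ and $\operatorname{cokernel}A=\operatorname{range}A^T$. If $A$ has full row rank, then $A^+=A^T(AA^T)^{-1}$. For a projector function $P$ we set

$$C^1_P(\mathbb I,\mathbb R^n)=\{x\in C^0(\mathbb I,\mathbb R^n)\mid Px\in C^1(\mathbb I,\mathbb R^n)\}.$$

Besides the finite-dimensional implicit function theorem, we use only the following standard facts.

- **(F1)** Initial value problems for explicit linear ordinary differential equations with continuous coefficients have unique solutions on $\mathbb I$, see [6].
- **(F2)** If a matrix function $A$ of class $C^k$ has constant rank on $\mathbb I$, then its range, its kernel and their orthogonal complements have orthonormal bases of class $C^k$, see [5, 7]. Consequently, $A^+$ is of class $C^k$.
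- **(F3)** Let $\dot x=f(t,x,\varepsilon)$, $x(\underline t)=\underline x$, have a solution on $\mathbb I$ for $\varepsilon=0$, and let $f,f_x,f_\varepsilon$ be continuous near it. Then for small $|\varepsilon|$ the solution exists on $\mathbb I$ and is of class $C^1$ in $(t,\varepsilon)$. Its derivative with respect to $\varepsilon$ solves the linearized equation with zero initial value, see [6, Chap. V].

### 2.2 DAE theory

The derivative array [3] of (3) is obtained by stacking $F,\frac{d}{dt}F,\dots,(\frac{d}{dt})^\mu F$. We write it as $F_\mu(t,z,q)$, where $q$ stands for $(\dot z,\dots,z^{(\mu+1)})$. We need the following rank conditions from [8, Hypothesis 3]. They are stated for systems without redundant equations, which is the standing assumption of [8, Sects. 3.1 and 3.2].

**Hypothesis 1** *There are integers $\mu,a,d$ with $a+d=m$ such that the following holds at every zero of $F_\mu$.*

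1. *$\operatorname{rank}F_{\mu;q}=(\mu+1)m-a$. Let the columns of $Z_2$ be an orthonormal basis of $\operatorname{kernel}F_{\mu;q}^T$.*
2. *$\operatorname{rank}Z_2^TF_{\mu;z}=a$. Let the columns of $T_2$ be an orthonormal basis of $\operatorname{kernel}Z_2^TF_{\mu;z}$.*
3. *$\operatorname{rank}F_{\dot z}T_2=d$. Let $Z_1$ of size $m\times d$ satisfy $\operatorname{rank}Z_1^TF_{\dot z}T_2=d$.*

The least such $\mu$ is the *strangeness index*, and the system is *strangeness free* if $\mu=0$. For a linear system

$$\mathcal E\dot z=\mathcal Az+f,\qquad \mathcal E\in C^1(\mathbb I,\mathbb R^{m,N}),\quad \mathcal A\in C^0(\mathbb I,\mathbb R^{m,N}), \tag{4}$$

the conditions with $\mu=0$ involve only $\mathcal E(t)$ and $\mathcal A(t)$, and are required for all $t\in\mathbb I$. They can be expressed through

$$\Pi=I-\mathcal E\mathcal E^+,\qquad G=\mathcal E+\Pi\mathcal A. \tag{5}$$

**Lemma 2** *System (4) is strangeness free if and only if $\mathcal E$ has constant rank and $G$ has pointwise full row rank.*

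*Proof* Condition 1 says that $\operatorname{rank}\mathcal E=d$, and then $\Pi=Z_2Z_2^T$. The two summands of $G$ have orthogonal ranges, so $\operatorname{kernel}G=\operatorname{kernel}\mathcal E\cap\operatorname{range}T_2$. Hence

$$\operatorname{rank}G=\operatorname{rank}Z_2^T\mathcal A+\operatorname{rank}\mathcal ET_2 .$$

The terms on the right are at most $a$ and $d$. Their sum is $m$ exactly when conditions 2 and 3 hold. □

## 3 Necessary conditions

We first prove a multiplier rule for (4). The linear-quadratic and the nonlinear theorem then follow by inserting the respective coefficients.

### 3.1 A multiplier rule

Let $\tilde{\mathcal A}=\mathcal A+\dot{\mathcal E}$, so that $\mathcal E\dot h=\mathcal Ah$ can be written as $\frac{d}{dt}(\mathcal Eh)=\tilde{\mathcal A}h$. We call $h\in C^0(\mathbb I,\mathbb R^N)$ an *admissible variation* if

$$\mathcal Eh\in C^1(\mathbb I,\mathbb R^m),\qquad \tfrac{d}{dt}(\mathcal Eh)=\tilde{\mathcal A}h,\qquad h(\underline t)=0. \tag{6}$$

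**Lemma 3** *Let (4) be strangeness free, let $g\in C^0(\mathbb I,\mathbb R^N)$ and $c\in\mathbb R^N$, and suppose that*

$$c^Th(\bar t)+\int_{\underline t}^{\bar t}g^Th\,dt=0 \tag{7}$$

*for every admissible variation $h$. Then $G(\bar t)^T\sigma=c$ has a unique solution $\sigma$, and there exists $\lambda\in C^0(\mathbb I,\mathbb R^m)$ with $\mathcal E^T\lambda\in C^1(\mathbb I,\mathbb R^N)$ and*

$$\tfrac{d}{dt}(\mathcal E^T\lambda)=g-\mathcal A^T\lambda,\qquad (\mathcal E^T\lambda)(\bar t)=-\mathcal E(\bar t)^T\sigma. \tag{8}$$

*Proof* By Lemma 2 and (F2), $\Pi$ is of class $C^1$ and $G^+=G^T(GG^T)^{-1}$ is continuous. Define $p$ by

$$\dot p=(G^+)^T(g-\tilde{\mathcal A}^Tp),\qquad p(\bar t)=-G^+(\bar t)^Tc. \tag{9}$$

Since $GG^T(G^+)^T=G$, the residuals

$$r=g-\tilde{\mathcal A}^Tp-G^T\dot p,\qquad \rho=c+G(\bar t)^Tp(\bar t)$$

satisfy $Gr=0$ and $G(\bar t)\rho=0$. We show that they vanish.

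Let $k\in C^0(\mathbb I,\mathbb R^N)$ satisfy $Gk=0$ and $k(\underline t)=0$, and define $y$ and $h$ by

$$\dot y=\tilde{\mathcal A}(k+G^+y),\quad y(\underline t)=0,\qquad h=k+G^+y .$$

Then $\dot y=\tilde{\mathcal A}h$ and $y=Gh=\mathcal Eh+w$, where $w=\Pi\mathcal Ah=\Pi y$ is of class $C^1$. From $\Pi\mathcal E=0$ we have $\dot\Pi\mathcal E+\Pi\dot{\mathcal E}=0$, and therefore

$$\dot w=\dot\Pi(\mathcal Eh+w)+\Pi(\mathcal A+\dot{\mathcal E})h=(\dot\Pi+I)w,\qquad w(\underline t)=0 .$$

Thus $w=0$ and $\mathcal Eh=y$, so $h$ is admissible. Inserting

$$\tfrac{d}{dt}(p^Ty)=\dot p^TGh+p^T\tilde{\mathcal A}h=(g-r)^Th$$

into (7) gives

$$0=\rho^Th(\bar t)+\int_{\underline t}^{\bar t}r^Th\,dt=\rho^Tk(\bar t)+\int_{\underline t}^{\bar t}r^Tk\,dt,$$

because $h-k=G^+y$ is orthogonal to $\operatorname{kernel}G$. The choice $k=(t-\underline t)(\bar t-t)\,r$ yields $r=0$. The choice $k=(t-\underline t)(I-G^+G)\rho$ then yields $\rho=0$.

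Hence $\sigma=-p(\bar t)$ solves $G(\bar t)^T\sigma=c$, and it is the only solution since $G(\bar t)^T$ is injective. Set

$$\lambda=p+\Pi\dot p. \tag{10}$$

As $\mathcal E^T\Pi=0$, the function $\mathcal E^T\lambda=\mathcal E^Tp$ is of class $C^1$ and has the end value in (8). Finally,

$$\tfrac{d}{dt}(\mathcal E^T\lambda)+\mathcal A^T\lambda=(\mathcal E^T+\mathcal A^T\Pi)\dot p+(\dot{\mathcal E}+\mathcal A)^Tp=G^T\dot p+\tilde{\mathcal A}^Tp=g. \qquad\square$$

### 3.2 Linear-quadratic optimal control problems

Consider

$$\mathcal J(x,u)=\tfrac12x(\bar t)^TMx(\bar t)+\tfrac12\int_{\underline t}^{\bar t}(x^TWx+2x^TSu+u^TRu)\,dt=\min! \tag{11}$$

subject to

$$E\dot x=Ax+Bu+f,\qquad x(\underline t)=\underline x. \tag{12}$$

Here $E\in C^1(\mathbb I,\mathbb R^{m,n})$, the functions $A,B,f,W,S,R$ are continuous, and $M,W,R$ are symmetric. We assume that $\operatorname{range}M\subseteq\operatorname{cokernel}E(\bar t)$ and that the behavior system (4) with $\mathcal E=[E\ \ 0]$ and $\mathcal A=[A\ \ B]$ is strangeness free. In particular, $E^+$ is of class $C^1$.

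As in [8], solutions are sought in $\mathbb X\times\mathbb U=C^1_{E^+E}(\mathbb I,\mathbb R^n)\times C^0(\mathbb I,\mathbb R^l)$, and (12) is understood in the sense of (14a) below. A continuous $x$ lies in $\mathbb X$ if and only if $Ex$ is of class $C^1$. Differentiating $Ex=E(E^+Ex)$ and $E=E(E^+E)$ gives

$$E\tfrac{d}{dt}(E^+Ex)-E\tfrac{d}{dt}(E^+E)x=\tfrac{d}{dt}(Ex)-\dot Ex .$$

The DAE in (14a) is therefore $\frac{d}{dt}(\mathcal Ez)=\tilde{\mathcal A}z+f$.

Let $z=(x,u)$ be a local minimum. For every admissible variation $h$ and every $\varepsilon\in\mathbb R$, the function $z+\varepsilon h$ solves the same DAE with the same initial value. Hence $\frac{d}{d\varepsilon}\mathcal J(z+\varepsilon h)=0$ at $\varepsilon=0$, which is (7) with

$$g=\begin{bmatrix}Wx+Su\\ S^Tx+Ru\end{bmatrix},\qquad c=\begin{bmatrix}Mx(\bar t)\\0\end{bmatrix}.$$

The vector $\sigma=E^+(\bar t)^TMx(\bar t)$ satisfies $\Pi(\bar t)\sigma=0$. Together with the assumption on $M$, this gives $G(\bar t)^T\sigma=\mathcal E(\bar t)^T\sigma=c$. Lemma 3 now provides $\lambda$ with

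$$\tfrac{d}{dt}(E^T\lambda)=Wx+Su-A^T\lambda,\qquad (E^T\lambda)(\bar t)=-Mx(\bar t),\qquad 0=S^Tx+Ru-B^T\lambda. \tag{13}$$

To pass to the notation of [8], note that $EE^+\lambda=(E^+)^TE^T\lambda$ is of class $C^1$ with end value $-E^+(\bar t)^TMx(\bar t)$. Moreover, $E^T\lambda=E^T(EE^+\lambda)$ gives

$$\tfrac{d}{dt}(E^T\lambda)=E^T\tfrac{d}{dt}(EE^+\lambda)+(EE^+\dot E)^T\lambda .$$

This establishes [8, Theorem 14], here for rectangular systems as well.

**Theorem 4** *Let the data of (11), (12) be as above. In particular, let (12) be strangeness free as a behavior system in the sense of Hypothesis 1, and let $\operatorname{range}M\subseteq\operatorname{cokernel}E(\bar t)$. For every local minimum $(x,u)\in\mathbb X\times\mathbb U$ there exists $\lambda\in C^1_{EE^+}(\mathbb I,\mathbb R^m)$ such that*

$$
\begin{aligned}
\text{(a)}\quad &E\tfrac{d}{dt}(E^+Ex)=\bigl(A+E\tfrac{d}{dt}(E^+E)\bigr)x+Bu+f, &&(E^+Ex)(\underline t)=\underline x,\\
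\text{(b)}\quad &E^T\tfrac{d}{dt}(EE^+\lambda)=Wx+Su-(A+EE^+\dot E)^T\lambda, &&(EE^+\lambda)(\bar t)=-E^+(\bar t)^TMx(\bar t),\\
\text{(c)}\quad &0=S^Tx+Ru-B^T\lambda .
\end{aligned}\tag{14}
$$

*Remark 5* The statement in [8] prints $C^1_{E^+E}$ as the space of $\lambda$. The space obtained in the proof there, and needed for (14b), is $C^1_{EE^+}$. If the data and $(x,u)$ are smooth, then so is $\lambda$ by (9) and (10), and it lies in both spaces.

*Example 6* The system of [9] discussed in [8, Example 17] has

$$E=\begin{bmatrix}0&t\\0&1\end{bmatrix},\quad A=0,\quad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad\text{so that}\qquad G=\begin{bmatrix}0&t&1/(1+t^2)\\0&1&-t/(1+t^2)\end{bmatrix}.$$

The first state component does not occur in the DAE, so the control does not determine the state. Nevertheless, the last two columns of $G$ have determinant $-1$. Formulas (9) and (10) thus give the multiplier directly from the given coefficients.

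### 3.3 General nonlinear problems

The nonlinear theorem of [8] is formulated in terms of a reduced problem. We first construct this problem, using the coordinates of [8, Sect. 3.2].

Let $F$ be sufficiently smooth and satisfy Hypothesis 1 with arbitrary $\mu$. Let $(t,z^*(t),q^*(t))$, $t\in\mathbb I$, be a sufficiently smooth path of zeros of $F_\mu$, where $z^*$ is the candidate for a minimum and the first block of $q^*$ is $\dot z^*$. By (F2), we can take $Z_2,T_2,Z_1$ as smooth functions of $t$ along this path. We can also choose smooth orthonormal bases

- $T_1'$ of $\operatorname{cokernel}F_{\mu;q}$,
- $T_2'$ of $\operatorname{cokernel}Z_2^TF_{\mu;z}$,
- $V'$ and $V$ of the cokernel and the kernel of $Z_1^TF_{\dot z}T_2$.

Introduce orthogonal coordinates by

$$z=T_2V'x_1+T_2'x_2+T_2Vu,\qquad (x_1,x_2,u)\in\mathbb R^d\times\mathbb R^a\times\mathbb R^{N-m}. \tag{15}$$

From now on, $u$ denotes the last of these coordinates.

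The Jacobian of $F_\mu(t,z,q^*(t)+T_1'(t)s)=0$ with respect to $(x_2,s)$ along the path is the square matrix $[F_{\mu;z}T_2'\ \ F_{\mu;q}T_1']$. It is nonsingular, because $Z_2^TF_{\mu;q}=0$, the matrix $Z_2^TF_{\mu;z}T_2'$ is nonsingular, and $F_{\mu;q}T_1'$ is injective. We can thus solve locally for $(x_2,s)$. By local uniqueness and the compactness of $\mathbb I$, this gives a function $x_2=\mathcal R(t,x_1,u)$ near the whole path. Differentiating the equation with respect to $(x_1,u)$ and multiplying by $Z_2^T$ gives $Z_2^TF_{\mu;z}T_2'\,[\mathcal R_{x_1}\ \ \mathcal R_u]=0$. Hence

$$\mathcal R_{x_1}=0,\qquad \mathcal R_u=0\qquad\text{along the path.} \tag{16}$$

Next insert (15), with $x_2=\mathcal R(t,x_1,u)$, and its total derivative into $Z_1^TF(t,z,\dot z)=0$. By (16), the Jacobian with respect to $\dot x_1$ along the path is the nonsingular matrix $Z_1^TF_{\dot z}T_2V'$. We can thus solve for $\dot x_1=\mathcal L(t,x_1,u,\dot u)$. If $\dot u$ actually occurs, then, as in [8], $u$ is appended to $x_1$ and $\dot u$ becomes the control. This preserves (16).

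Writing $z=(x_1,x_2,u)$ and keeping the names of the transformed cost functions, we arrive at the *reduced problem*

$$
\begin{gathered}
\mathcal M(z(\bar t))+\int_{\underline t}^{\bar t}\mathcal K(t,z)\,dt=\min!\\
\text{subject to}\quad \dot x_1=\mathcal L(t,x_1,u),\quad x_1(\underline t)=\underline x_1,\quad x_2=\mathcal R(t,x_1,u)
\end{gathered}\tag{17}
$$

in $\mathbb Z=C^1\times C^0\times C^0$.

Let $z\in\mathbb Z$ be a local minimum of any problem of the form (17). We only require that $\mathcal L,\mathcal R,\mathcal K,\mathcal M$ and their first derivatives with respect to $z$ are continuous near the graph of $z$. Evaluating all derivatives along $z$, we put

$$\mathcal E=\begin{bmatrix}I&0&0\\0&0&0\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}\mathcal L_{x_1}&0&\mathcal L_u\\ \mathcal R_{x_1}&-I&\mathcal R_u\end{bmatrix},\qquad\text{so that}\qquad
G=\begin{bmatrix}I&0&0\\ \mathcal R_{x_1}&-I&\mathcal R_u\end{bmatrix}.$$

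This system is strangeness free by Lemma 2.

An admissible variation $h=(\Delta x_1,\Delta x_2,\Delta u)$ solves the linearized constraints of (17). By (F3), the controls $u+\varepsilon\Delta u$ therefore generate feasible points $z_\varepsilon$ that tend to $z$ in $\mathbb Z$ and have derivative $h$ at $\varepsilon=0$. Differentiating the cost at $\varepsilon=0$ gives (7) with $g=\mathcal K_z^T$ and $c=\mathcal M_z^T$, so Lemma 3 applies.

The three block rows of the differential equation in (8) are (18c–e) below. The first two block rows of $G(\bar t)^T\sigma=c$ give

$$\sigma_2=-\mathcal M_{x_2}^T,\qquad \sigma_1=(\mathcal M_{x_1}+\mathcal M_{x_2}\mathcal R_{x_1})^T,$$

and the end condition in (8) is $\lambda_1(\bar t)=-\sigma_1$. We define $\gamma$ by (18f). The multipliers are unique, since (18d) determines $\lambda_2$, after which (18c) determines $\lambda_1$ by (F1). This establishes [8, Theorem 18].

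**Theorem 7** *Let $z=(x_1,x_2,u)\in\mathbb Z$ be a local minimum of (17). Let $\mathcal L,\mathcal R,\mathcal K,\mathcal M$ and their first derivatives with respect to $z$ be continuous near its graph. Then there exist unique multipliers $\lambda_1\in C^1$, $\lambda_2\in C^0$ and a unique vector $\gamma$ such that*

$$
\begin{aligned}
\text{(a)}\quad&\dot x_1=\mathcal L(t,x_1,u),\qquad x_1(\underline t)=\underline x_1,\\
\text{(b)}\quad&x_2=\mathcal R(t,x_1,u),\\
\text{(c)}\quad&\dot\lambda_1=\mathcal K_{x_1}^T-\mathcal L_{x_1}^T\lambda_1-\mathcal R_{x_1}^T\lambda_2,\qquad \lambda_1(\bar t)=-(\mathcal M_{x_1}+\mathcal M_{x_2}\mathcal R_{x_1})^T\big|_{t=\bar t},\\
\text{(d)}\quad&0=\mathcal K_{x_2}^T+\lambda_2,\\
\text{(e)}\quad&0=\mathcal K_u^T-\mathcal L_u^T\lambda_1-\mathcal R_u^T\lambda_2,\\
\text{(f)}\quad&\gamma=\lambda_1(\underline t).
\end{aligned}\tag{18}
$$

*In particular, let (3) satisfy Hypothesis 1 with arbitrary $\mu$, and let $z^*$ as above be a local solution of (1), (2) in the sense that its transform is a local minimum of the reduced problem. Then (18) holds, and by (16) the end condition is $\lambda_1(\bar t)=-\mathcal M_{x_1}^T$.*

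*Remark 8* The notion of local solution in the last assertion is that of [8, Theorem 18]. System (18) is then system (76) of [8], where the term $\mathcal R_{x_1}^T\lambda_2$ is misprinted as $\mathcal R_{x_1}^T\lambda_1$.

*Example 9* In coordinates that do not satisfy (16), the term $\mathcal M_{x_2}\mathcal R_{x_1}$ cannot be dropped. The minimum of $x_2(1)+\frac12\int_0^1u^2\,dt$ subject to $\dot x_1=u$, $x_1(0)=0$, $x_2=x_1$ is attained at $u=-1$. Then (18e) gives $\lambda_1=-1$, in agreement with (18c), whereas $\mathcal M_{x_1}=0$.

## 4 Conclusions

The necessary conditions of [8], both for strangeness-free linear-quadratic problems and for reduced nonlinear problems of arbitrary index, follow from Lemma 3. Its proof uses linear ordinary differential equations and one integration by parts. The DAE hypothesis enters the lemma only through the constant rank of $\mathcal E$ and the full row rank of $\mathcal E+\Pi\mathcal A$, and the multiplier is given explicitly by (9) and (10).
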